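# Hidden convexity in the optimal control of the 3D Navier–Stokes equations with group sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for the three-dimensional Navier–Stokes equations in a smooth bounded domain with no-slip walls. The force acts in the entire domain, has no pointwise bound, and is charged only by the isotropic sparsity term $\int|u|$. We prove that the infimum over smooth solutions equals the value of a convex problem, in which $y\otimes y$ is replaced by a matrix field $M\succeq y\otimes y$. Consequently, there is no duality gap and every smooth local minimizer in $L^2\times L^1$ is global. A smooth solution is globally optimal if and only if it satisfies the first-order conditions and a pointwise bound on the strain of the adjoint state. The proof generates an arbitrary smooth, positive semidefinite Reynolds stress by vortex rings, using forces that are arbitrarily small in $L^1$. In particular, such forces join any two smooth states exactly, in any prescribed time.

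**Mathematics Subject Classification.** 49J45, 49K20, 49N15, 35Q30, 76D55.

**Keywords.** Optimal control, group sparsity, Navier–Stokes equations, relaxation, global optimality, vortex rings.

## 1. Introduction

This paper is concerned with the problem

$$
\begin{aligned}
\text{Minimize}\quad & J(y,u):=\frac{\gamma}{2}\int_Q|y-y_d|^2+\frac{\gamma_T}{2}\int_\Omega|y(T)-y_T|^2+\beta\int_Q|u|\\
\text{such that}\quad & \partial_ty+(y\cdot\nabla)y-\nu\Delta y+\nabla p=u,\quad \operatorname{div}y=0\quad\text{in }Q,\\
& y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0,
\end{aligned}
\tag{P}
$$

where $\Omega\subset\mathbb R^3$, $Q=(0,T)\times\Omega$, and $|u|$ is the Euclidean norm. The precise setting is given in Section 2.2. The last term of $J$ measures the fuel consumption and promotes group sparsity of $u$. The convective term makes (P) nonconvex. We show that (P) nevertheless has the same value as the convex problem

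$$
\begin{aligned}
\text{Minimize}\quad & J(y,u)+\frac\gamma2\int_Q\operatorname{tr}(M-y\otimes y)\\
\text{such that}\quad & \partial_ty+\operatorname{div}M-\nu\Delta y+\nabla p=u,\qquad M\succeq y\otimes y,
\end{aligned}
\tag{C}
$$

in which the remaining constraints on $y$ are kept. The term $\int_Q|y|^2$ cancels in the objective of (C), and $M\succeq y\otimes y$ is equivalent to a linear matrix inequality.

Group sparsity was analyzed in [12] for linear PDEs, and by Schneider and Wachsmuth [16] for linear ODEs. These problems are convex, so first-order conditions characterize their solutions. In [16, Sect. 7], the isotropic sparsity term and a bound $|u|\le u_b$ are proposed for the Navier–Stokes equations. Problem (P) is the limit of this model as the $L^2$-regularization parameter tends to zero and $u_b\to\infty$. For velocity tracking in three dimensions we refer to [6], and for measure-valued controls in two dimensions to [7]. The sufficient conditions in these works are local. Sufficient conditions for global optimality in terms of the adjoint state are known for semilinear elliptic problems [1].

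The relaxation $M\succeq y\otimes y$ comes from the subsolutions of convex integration [10]. Brenier [2] used the associated concave dual problem to study the Euler equations. Convex integration was extended to viscous flows in [5], see also [4, 8]. Travelling vortices serve as its building blocks in [3] and, in the form of Hill's vortex, in [15]. Zhang and Zheng [20] produce positive semidefinite stresses as weak limits of distributional Navier–Stokes solutions.

The smooth iterates of convex integration solve the equation with a force $\operatorname{div}R$, where $R$ is small in $L^1$. This gives no bound on $J$: we need the force itself to be small in $L^1$, which is one derivative more. The idea that a fluid can be steered by arbitrarily small forces goes back to Shnirelman's work on ideal fluids [18].

Our main results are as follows.

- Every smooth feasible point of (C) is approximated by smooth Navier–Stokes solutions with the same initial and final states. The controls converge strongly in $L^1$, and the objective does not increase in the limit (Theorem 4.5).
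- Problems (P) and (C) have the same infimum. Every smooth local minimizer of (P) in $L^2(Q)\times L^1(Q)$ is global (Theorem 5.1).
- There is no duality gap. A smooth solution is globally optimal if and only if the first-order conditions hold with an adjoint state $\lambda$ satisfying $\gamma I+\nabla\lambda+\nabla\lambda^\top\succeq0$ (Theorem 5.2).
- Any two smooth, solenoidal no-slip fields can be joined exactly by distributed forces of arbitrarily small $L^1(Q)$-norm (Corollary 5.3).

We do not assert that the infima are attained.

The mechanism is the following. Shrinking the core of a vortex ring is almost free in $L^1$, but it makes the ring arbitrarily fast. At small scales, this allows us to create two opposite Hill vortices almost free of charge. They carry momentum over a finite distance, where they are enlarged and left to viscosity. Many such transfers generate a Reynolds stress.

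Section 2 fixes the setting. Section 3 constructs a single transfer of momentum. Section 4 superposes such transfers, reduces their energy to the trace of the stress, and treats the boundary. The consequences for (P) are derived in Section 5.

## 2. Notation and standing assumptions

### 2.1. Notation

We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb R^3)$, $\mathbb P$ for the Leray projection in $\mathbb R^3$, and $\mathbb S$ for the symmetric $3\times3$ matrices. Further, $\nabla^s\lambda=\frac12(\nabla\lambda+\nabla\lambda^\top)$. The letter $B$ denotes an open ball, and $B_\rho$ is centered at the origin. Cylindrical coordinates are $(r,\theta,x_3)$.

For a scalar function $m$ we set $m_\ell=\ell^{-3}m(\cdot/\ell)$. We fix a radial, radially nonincreasing probability density $\varphi\in C_c^\infty(B_1)$. Constants hidden in $\lesssim$ depend only on $\nu$ and $\varphi$.

The operator $N(y)=\partial_ty+(y\cdot\nabla)y-\nu\Delta y$ satisfies

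$$
N(y+w)=N(y)+N(w)+\operatorname{curl}y\times w+\operatorname{curl}w\times y+\nabla(y\cdot w).\tag{2.1}
$$

We write $N_0$ for the same operator with $\nu=0$.

### 2.2. Standing assumptions

The domain $\Omega\subset\mathbb R^3$ is bounded and of class $C^\infty$. We assume $\nu,T,\beta>0$, $\gamma,\gamma_T\ge0$, $y_d\in L^2(Q)^3$ and $y_T\in L^2(\Omega)^3$. Let $\mathcal V$ be the space of solenoidal fields in $C^\infty(\overline\Omega)^3$ that vanish on $\partial\Omega$, and let $y_0\in\mathcal V$. We set

$$
\mathcal Y=\{y\in C^\infty(\overline Q)^3: y(t)\in\mathcal V\text{ for all }t\},\qquad \mathcal Y_0=\{y\in\mathcal Y:y(0)=y_0\}.
$$

In (P) and (C), the state ranges over $\mathcal Y_0$, while $u$, $p$ and the $\mathbb S$-valued field $M$ are smooth on $\overline Q$. We minimize over pairs $(y,u)$ that solve the state equation, so no global regularity theory is needed. The choice $M=y\otimes y$ shows $\inf(\mathrm C)\le\inf(\mathrm P)$.

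Residuals are measured by

$$
\|g\|_Q=\inf\{\|g-\nabla p\|_{L^1(Q)}:p\in C^\infty(\overline Q)\}.
$$

If $g$ is piecewise continuous in time with values in $L^1(\Omega)^3$, approximation by step functions shows that the infimum may be taken at each time separately.

## 3. Transfer of momentum in the whole space

### 3.1. Paths and their cost

Let $X(B)$ be the space of smooth solenoidal fields $w\in L^2(\mathbb R^3)^3$ whose curl has compact support in $B$. Equivalently, $X(B)=\mathbb P\,C_c^\infty(B)^3$. Let $X$ be the union of these spaces. For a smooth field $g$ with compactly supported curl, we set

$$
\|g\|_*=\inf\{\|f\|_1: f\in C_c^\infty(\mathbb R^3)^3,\ \operatorname{curl}f=\operatorname{curl}g\}.
$$

We have

$$
\|z\|_*\le c_B\|z\|_2\qquad\text{for }z\in X(B).\tag{3.1}
$$

Indeed, $z=\nabla q$ outside $B$. Take $f=z-\nabla((1-\chi)q)$ with a cutoff $\chi$ equal to one near $\overline B$, and apply Poincaré's inequality on a shell.

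A *path* in $X(B)$ is a map $w:[0,\tau]\to X(B)$ whose curl is continuous, is smooth on each piece of a finite partition of $[0,\tau]$, and is supported in a fixed compact subset of $B$. Its *cost*, *action* and *size* are

$$
K(w)=\int_0^\tau\|N(w)\|_*\,dt,\qquad E(w)=\int_0^\tau\|w\|_2^2\,dt,\qquad S(w)=\tau+\int_0^\tau\|\operatorname{curl}w\|_1\,dt.
$$

The inviscid cost $K_0$ is defined with $N_0$. We use three operations on paths.

*Jumps.* Linear interpolation from $z$ to $z'$ in a time $\tau\to0$ has cost at most $\|z'-z\|_*+O(\tau)$. Its action and size are $O(\tau)$. We always take $\tau$ so small that the $O(\tau)$ terms are negligible.

*Backgrounds.* By (2.1) and the Biot–Savart law, two paths $z,w$ on the same interval satisfy

$$
\|N(z+w)-N(z)-N(w)\|_*\le c_z\|\operatorname{curl}w\|_1,\tag{3.2}
$$

where $c_z$ does not depend on $w$. For a time-independent $z\in X$, we obtain

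$$
K(z+w)\le K(w)+c_zS(w),\quad S(z+w)\le c_zS(w),\quad E(z+w)^{1/2}\le E(w)^{1/2}+c_zS(w)^{1/2}.\tag{3.3}
$$

The same holds for $K_0$.

*Scaling.* For $\mu,\ell>0$, the path $\tilde w(t,x)=\mu\ell^{-3}w(\mu t/\ell^4,x/\ell)$ has duration $\tau\ell^4/\mu$, and

$$
K(\tilde w)\le\mu K_0(w)+c_w\ell^2,\quad E(\tilde w)\le c_w\mu\ell,\quad
\|\operatorname{curl}\tilde w\|_1\le \frac{c_w\mu}{\ell},\quad\|\tilde w\|_{6/5}\le \frac{c_w\mu}{\ell^{1/2}}.\tag{3.4}
$$

**Lemma 3.1.**

(a) *Every $R\in C_c^\infty(B;\mathbb S)$ is a finite sum $\sum_i\varrho_i\,n_i\otimes n_i-qI$ with unit vectors $n_i$ and $q,\varrho_i\in C_c^\infty(B)$, where $\varrho_i\ge0$ and $\sum_i\|\varrho_i\|_1\lesssim\|R\|_1$.*

(b) *If $m\in C_c^\infty(\mathbb R^3)$ is even with $\int m=0$, and $e\in\mathbb R^3$, then $me=\operatorname{div}R$ for some $R\in C_c^\infty(\mathbb R^3;\mathbb S)$.*

*Proof.* (a) Let $(n_i)$ be a finite union of orthonormal bases such that the matrices $n_i\otimes n_i$ span $\mathbb S$. Their sum is a multiple of $I$. Write $R=\sum_i c_i\,n_i\otimes n_i$ with $c_i$ linear in $R$. Then add to all $c_i$ the same test function, which majorizes $\max_i|c_i|$ and has a comparable integral.

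(b) A test function with integral zero is the divergence of a test field. The moments of $m$ of order zero and one vanish, so two applications give $m=\operatorname{div}\operatorname{div}G$ with $G\in C_c^\infty(\mathbb R^3;\mathbb S)$. With $g=\operatorname{div}G$, take $R=e\otimes g+g\otimes e-(e\cdot\nabla)G$. $\square$

In the rest of Section 3, $e=e_3$.

### 3.2. Thin vortex rings

**Proposition 3.2.** *Let $z\in X$, $R\in C_c^\infty(\mathbb R^3;\mathbb S)$ and $\varepsilon>0$. There is a path $w$ from $z$ to $z-\mathbb P\operatorname{div}R$ with $K_0(w)\le\varepsilon$.*

*Proof.* For $z'\in X$, let $k_0(z')$ be the infimum of all $k$ such that there are paths from $0$ to $z'$ with $K_0\le k$ and arbitrarily small size. By (3.3), $k_0$ is subadditive. Jumps give $k_0\le\|\cdot\|_*$, so $k_0$ is continuous in $\|\cdot\|_*$. It is also invariant under rigid motions. By (3.3) and Lemma 3.1(a), it suffices to show

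$$
k_0\big(-\mathbb P\operatorname{div}(\varrho\, e\otimes e)\big)=0\qquad\text{for }0\le\varrho\in C_c^\infty(\mathbb R^3).\tag{3.5}
$$

Let $\zeta$ be a smooth radial probability density supported in the unit disc of $\mathbb R^2$, and let $\zeta^a=a^{-2}\zeta(\cdot/a)$. Fix $\Gamma,b>0$. For $a\le b/2$, let $w_{a,s}\in X$ be the ring with vorticity

$$
\omega\, e_\theta,\qquad\omega=\Gamma\zeta^a(r-b,x_3-s).
$$

Write $\operatorname{div}_2g=\partial_rg_r+\partial_3g_3$. For $g=g(r,x_3)$ we have

$$
(\operatorname{div}_2g)\,e_\theta=\operatorname{curl}(g_3e_r-g_re_3).\tag{3.6}
$$

If $a\le\delta\le b/2$, then $\zeta^a-\zeta^\delta$ is the divergence of a smooth radial field. This field is supported in the disc of radius $\delta$ and has $L^1$-norm at most $\delta$. Hence

$$
\|w_{a,s}-w_{\delta,s}\|_*\lesssim\Gamma b\delta.\tag{3.7}
$$

Next we recall Kelvin's law for the speed of the ring. The velocity has the components $(w_r,w_3)=r^{-1}(-\partial_3\psi,\partial_r\psi)$, where

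$$
\psi(r,x_3)=\iint\frac{\sqrt{rr'}}{2\pi}\,F\Big(\frac{d^2}{rr'}\Big)\,\omega(r',x_3')\,dr'dx_3',\qquad d^2=(r-r')^2+(x_3-x_3')^2.
$$

The kernel satisfies $F(\xi)=\frac12\log\frac1\xi+O(1)$ and $F'(\xi)=-\frac1{2\xi}+O(\log\frac1\xi)$ as $\xi\to0$, see [11, Sect. 2]. On the support of $\omega$ we have $r,r'=b+O(a)$ and $\iint\omega/d=O(1/a)$. Differentiating the two factors of the kernel gives there

$$
w_{a,s}=v+Ue+O(1)\quad\text{as }a\to0,\qquad U=\frac{\Gamma}{4\pi b}\log\frac1a .
$$

Here $v$ is the planar Biot–Savart velocity of the radial vortex $\omega$, so $\operatorname{div}_2(\omega v)=0$. The path $w(t)=w_{a,Ut}$, $0\le t\le b/U$, therefore satisfies

$$
\operatorname{curl}N_0(w)=\big(\partial_t\omega+\operatorname{div}_2(\omega w)\big)e_\theta=\operatorname{div}_2\big(\omega\,(w-v-Ue)\big)\,e_\theta .
$$

By (3.6), $\|N_0(w)\|_*$ is bounded independently of $a$. The same is true of $\|\operatorname{curl}w\|_1$. Since $U\to\infty$, we get $K_0(w)+S(w)\to0$ as $a\to0$.

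Now jump from $0$ to $w_{a,0}-w_{\delta,0}$, follow $w$ with the background $-w_{\delta,0}$, and jump to $\Gamma z_\delta:=w_{\delta,b}-w_{\delta,0}$. By (3.3) and (3.7), $k_0(\Gamma z_\delta)\lesssim\Gamma b\delta$ for all $\Gamma>0$. Approximating a convolution by Riemann sums yields

$$
k_0(\varrho*z_\delta)\lesssim b\delta\|\varrho\|_1 .
$$

Finally, $z_\delta=-\mathbb P\operatorname{div}(\vartheta^\delta e\otimes e)$ with

$$
\vartheta^\delta(x)=\int_0^b\!\!\int_r^\infty\zeta^\delta(r'-b,x_3-s)\,dr'ds .
$$

As $\delta\to0$, $\vartheta^\delta$ converges in $L^1$ to the indicator of the cylinder $Z=\{r<b,\ 0<x_3<b\}$. Thus (3.5) holds for $\varrho*\mathbf 1_Z/|Z|$. Letting $b\to0$ proves (3.5). $\square$

### 3.3. Viscous decay of a pair of rings

We fix $D\in(0,1]$, and then $\varepsilon\in(0,D/4)$ sufficiently small in terms of $D$. In the rest of Section 3, the symbol $O(\cdot)$ refers to $\mu\to0$, with constants that may depend on $\varepsilon$ and $D$. We write $O(\mu^\infty)$ for a quantity that is $O(\mu^k)$ for every $k$. A pair of opposite vortices with profile $m$, impulse $\mu$ and length scale $\ell$ is denoted by

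$$
[m,\ell,s]=\mu\,\mathbb P\big((m_\ell(\cdot-se)-m_\ell(\cdot+se))\,e\big).
$$

**Lemma 3.3.** *Let $\ell=\mu/\varepsilon$ and $\sigma(t)=(t+\ell^2)^{1/2}$. For small $\mu$ there is a path $w:[0,\mu^{1/2}]\to X(B_{3D})$ with $w(0)=[\varphi,\ell,D]$, $K(w)=O(\mu^\infty)$ and*

$$
\|w\|_2\lesssim\mu\sigma^{-3/2},\qquad\|w\|_{6/5}\lesssim\mu\sigma^{-1/2},\qquad\|\operatorname{curl}w\|_1\lesssim\mu\sigma^{-7/6}.\tag{3.8}
$$

*Moreover, $E(w)\lesssim\varepsilon\mu$, and $\|\varrho*(w(\mu^{1/2})-w(0))\|_2\lesssim\varepsilon\mu\|\varrho\|_{H^2}$ for all $\varrho\in C_c^\infty(\mathbb R^3)$.*

*Proof.* Let $v$ solve the unforced Navier–Stokes equations in $\mathbb R^3$ with $v(0)=[\varphi,\ell,D]$. The datum is axisymmetric without swirl, so $v$ is global and smooth [19]. Its vorticity is $r\eta\,e_\theta$, where $\eta$ is smooth, decays rapidly in space, and solves

$$
\partial_t\eta+v\cdot\nabla\eta=\nu\Delta_5\eta,\qquad\Delta_5=\Delta+\tfrac2r\partial_r .
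$$

The operator $\Delta_5$ is the Laplacian of $\mathbb R^4\times\mathbb R$ acting on functions of $(r,x_3)$. By uniqueness, $\eta$ is odd in $x_3$. By the maximum principle, $\eta\ge0$ for $x_3>0$. We have $v=\mathbb P(me)$ with $m=\int_r^\infty r'\eta\,dr'$.

*Step 1: impulse.* We use the monotonicity of the impulse for antiparallel flows, cf. [9]. Since $rv_r\eta=\frac12\partial_3|v|^2-\operatorname{div}(v_3v)$ and $v_3=0$ on $\{x_3=0\}$,

$$
\frac{d}{dt}\int_{x_3>0}r^2\eta\,dx=-\int_{x_3=0}\big(|v|^2+\nu r^2\partial_3\eta\big)\le0 .
$$

Therefore $\|m\|_1=\frac12\|r^2\eta\|_1\le2\mu$ at all times.

*Step 2: decay.* For every $\rho>0$,

$$
\|v\|_2^2\lesssim\rho^2\|\nabla v\|_2^2+\mu^2\rho^{-3},\qquad\|\eta\|_2^2\lesssim\rho^2\|\nabla\eta\|_2^2+\mu^2\rho^{-7}.\tag{3.9}
$$

The first inequality follows from $|\hat v|\lesssim\mu$ by Fourier splitting [17]. For the second, divide $\mathbb R^3$ into cubes of side $\rho$. On at least half of each cube $C$ we have $r\ge\rho/4$. Poincaré's inequality gives

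$$
\int_C\eta^2\lesssim\rho^2\int_C|\nabla\eta|^2+\rho^{-7}\Big(\int_Cr^2|\eta|\Big)^2,
$$

and we sum over $C$.

Both $f=v$ and $f=\eta$ satisfy $\frac d{dt}\|f\|_2^2\le-2\nu\|\nabla f\|_2^2$. Optimizing $\rho$ in (3.9) shows that $Y=\|f\|_2^2/\mu^2$ satisfies $Y'\le-cY^{1+2/k}$, with $k=3$ and $k=7$, respectively. As $Y(0)\lesssim\ell^{-k}$, we obtain

$$
\|v\|_2^2\lesssim\mu^2\sigma^{-3},\qquad\|\eta(t)\|_2^2+\int_t^\infty\|\nabla\eta\|_2^2\lesssim\mu^2\sigma(t)^{-7}.\tag{3.10}
$$

Since $\mathbb P$ is of weak type $(1,1)$, interpolation gives $\|v\|_{6/5}\lesssim\mu^{2/3}\|v\|_2^{1/3}\lesssim\mu\sigma^{-1/2}$. Splitting at $r=\rho:=\sigma^{7/6}$ gives

$$
\int_{B_3}r|\eta|\lesssim\rho^2\|\eta\|_2+\mu/\rho\lesssim\mu\sigma^{-7/6}.
$$

*Step 3: confinement.* We claim that

$$
\|v\|_\infty\lesssim\|r^2\eta\|_1^{1/3}\|\eta\|_6^{2/3}.\tag{3.11}
$$

By scaling we may assume that both norms on the right equal one. The Biot–Savart law gives $|v(x)|\lesssim\int r'|\eta(x')|\,|x-x'|^{-2}dx'$. The part $r'\le1$ is bounded by Hölder's inequality.

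After integration over the angle, the part $r'>1$ is at most $2\pi\iint r'|\eta|\,d^{-1}dr'dx_3'$, with the meridional distance $d$ of Section 3.2. Where $d\ge r'^{-2}$, this is controlled by $\|r^2\eta\|_1$. Where $d<r'^{-2}$, we have $d<1$ and $r'\le d^{-1/2}$. There, Hölder's inequality gives the bound $c\|\eta\|_6(\iint_{d<1}d^{-17/10})^{5/6}$, which is finite. This proves (3.11).

By (3.10), (3.11) and Sobolev's inequality, the integral of $\|v\|_\infty$ over the times with $\rho\le\sigma\le2\rho$ is $\lesssim\mu/\rho$. Summing over $\rho=2^j\ell$ yields

$$
\int_0^\infty\|v\|_\infty\,dt\lesssim\mu/\ell=\varepsilon .
$$

Hence $L(t):=D+\ell+\int_0^t\|v\|_\infty\le3D/2$ for small $\varepsilon$ and $\mu$. For unit vectors $n\in\mathbb R^5$ and $k>0$, the function $\exp(-k(n\cdot\xi-L(t))+\nu k^2t)$ of $\xi\in\mathbb R^5$ is a supersolution of the equation for $\eta$. Comparison and optimization in $n$ and $k$ give

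$$
|\eta(t,x)|\le\|\eta(0)\|_\infty\exp\Big(-\frac{(|x|-3D/2)^2}{4\nu t}\Big)\qquad\text{for }|x|\ge2D .
$$

For $t\le\mu^{1/2}$, the right-hand side is $O(\mu^\infty)e^{-|x|}$.

*Step 4: truncation.* Let $\chi\in C_c^\infty(B_{3D};[0,1])$ be radial and equal to one on $B_{2D}$. Let $w$ be the velocity with vorticity $r\chi\eta\,e_\theta$. Then $w-v=\mathbb P(\tilde me)$, where $\tilde m$ is $O(\mu^\infty)$ in $L^1\cap L^\infty$. Also $\|w-v\|_\infty=O(\mu^\infty)$ by the Biot–Savart law. Thus (3.8) follows from Step 2, and $E(w)\lesssim\mu^2/\ell=\varepsilon\mu$.

A direct computation gives $\operatorname{curl}N(w)=r(\operatorname{div}g+h)\,e_\theta$ with

$$
g=\chi\eta\,(w-v)-2\nu\eta\nabla\chi,\qquad h=\eta\,(v\cdot\nabla\chi+2\nu\Delta\chi-\nu\Delta_5\chi).
$$

This is the curl of the test field $re_\theta\times g+e\int_r^\infty r'h\,dr'$, whose $L^1$-norm in space and time is $O(\mu^\infty)$. So $K(w)=O(\mu^\infty)$.

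Finally, the equation for $v$ gives

$$
\|\partial_t(\varrho*v)\|_2\lesssim\|\varrho\|_{H^2}\big(\|m\|_1+\|v\|_2^2\big).
$$

Integration over $[0,\mu^{1/2}]$, together with $\|\varrho*(w-v)\|_2\le\|\varrho\|_2\|\tilde m\|_1$, proves the last assertion. $\square$

### 3.4. Transfer over a finite distance

For $\varrho\in C_c^\infty(\mathbb R^3)$, let $z_\varrho=\mathbb P\big((\varrho(\cdot-De)-\varrho(\cdot+De))\,e\big)$.

**Proposition 3.4.** *For small $\mu$ there is a path $w:[0,\tau]\to X(B_{3D})$ with $w(0)=0$ and $\tau=O(\mu^{1/2})$ such that*

$$
K(w)\lesssim\varepsilon\mu,\qquad E(w)\lesssim D\mu,\tag{3.12}
$$

$$
\|\operatorname{curl}w(t)\|_1=O(\mu t^{-7/12}),\qquad\|w(t)\|_{6/5}=O(\mu t^{-1/4})\qquad\text{uniformly in }t,\tag{3.13}
$$

$$
\|w(\tau)\|_2^2=O(\mu^{5/4}),\qquad\|\mu^{-1}\varrho*w(\tau)-z_\varrho\|_2\lesssim\varepsilon\|\varrho\|_{H^2}\quad\text{for all }\varrho\in C_c^\infty(\mathbb R^3).\tag{3.14}
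$$

*Proof.* Let $h=\frac{15}{8\pi}(1-|x|^2)_+$, so that $\int h=1$. The field $H=\mathbb P(he)$ is Hill's spherical vortex [13]. It is Lipschitz continuous, its curl has bounded variation, and $H(x-\frac t{2\pi}e)$ solves the Euler equations.

For $\kappa\le1$ put $h^\kappa=h*\varphi_\kappa$ and $H^\kappa=H*\varphi_\kappa$. Then

$$
\|\operatorname{curl}H^\kappa\times H^\kappa-(\operatorname{curl}H\times H)*\varphi_\kappa\|_1\lesssim\kappa,\qquad\|\Delta H^\kappa\|_1\lesssim1,\qquad\|h^\kappa-h\|_1\lesssim\kappa .\tag{3.15}
$$

The first quantity bounds $\|N_0\|_*$ along the travelling wave $H^\kappa(x-\frac t{2\pi}e)$. We set $\ell=\varepsilon\mu$ and $\kappa=\mu^2$. The path has four stages.

*Creation.* We have

$$
\big(h^\varepsilon(\cdot-e/\varepsilon)-h^\varepsilon(\cdot+e/\varepsilon)\big)e=-\operatorname{div}\Big(\int_{-1/\varepsilon}^{1/\varepsilon}h^\varepsilon(\cdot-se)\,ds\;e\otimes e\Big).
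$$

Proposition 3.2 gives a path from $0$ to the projection of this field with $K_0\le\varepsilon$. This path does not depend on $\mu$. Scaling it by (3.4), we reach $[h^\varepsilon,\ell,\ell/\varepsilon]$ in time $O(\mu^3)$, with cost at most $\varepsilon\mu+O(\mu^2)$ and action $O(\mu^2)$. The vorticity stays in a ball of radius $O(\mu)$. We then jump to $[h^\kappa,\ell,\ell/\varepsilon]$ at cost $\lesssim\varepsilon\mu$.

*Flight.* We follow $[h^\kappa,\ell,s]$, where $s$ increases from $\ell/\varepsilon$ to $D$ with speed $\mu/(2\pi\ell^3)$. This takes time $O(\mu^2)$. Each vortex induces a velocity $\lesssim\mu s^{-3}$ on the support of the other. By (2.1) and (3.15), the cost is

$$
\lesssim\int_{\ell/\varepsilon}^D\Big(\frac{\kappa\mu^2}{\ell^4}+\frac{\mu}{\ell^2}+\frac{\mu^2}{\ell s^3}\Big)\frac{\ell^3}{\mu}\,ds\lesssim\frac{\kappa\mu}{\ell}+\ell+\varepsilon^2\mu\lesssim\varepsilon\mu .
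$$

The action is $\lesssim\mu^2\ell^{-3}\cdot D\ell^3/\mu=D\mu$. We jump to $[h^\varepsilon,\ell,D]$ at cost $\lesssim\varepsilon\mu$.

*Enlargement.* By Lemma 3.1(b) and Proposition 3.2, there is a path from $H^\varepsilon$ to $\mathbb P(\varphi_{1/\varepsilon^2}\,e)$ with $K_0\le\varepsilon$. We scale it by (3.4) and run it at $De$, together with its mirror image at $-De$. This leads to $[\varphi,\mu/\varepsilon,D]$ in time $O(\mu^3)$.

Both vorticities have $L^1$-norm $O(1)$, and their supports are at distance at least $D$. Their interaction therefore costs $O(\mu^3)$. The cost of this stage is $\lesssim\varepsilon\mu$, and its action is $O(\mu^2)$.

*Decay.* We finish with the path of Lemma 3.3.

Adding the contributions gives (3.12). During the first three stages we have $t=O(\mu^2)$, $\|\operatorname{curl}w\|_1=O(1)$ and $\|w\|_{6/5}=O(\mu^{1/2})$. In the last stage, the total elapsed time is $O(\sigma^2)$. Thus (3.13) follows from (3.8). Finally, (3.14) follows from Lemma 3.3 and $\|\varrho*\varphi_{\mu/\varepsilon}-\varrho\|_2\le(\mu/\varepsilon)\|\nabla\varrho\|_2$. $\square$

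## 4. Realization of Reynolds stresses

### 4.1. The action needed to generate a stress

Fix a ball $B$. For $z\in X(B)$, let $A(z)\in[0,\infty]$ be the infimum of all $a$ such that there are paths $w$ in $X(B)$ from $0$ to $z$ with $E(w)\le a$ and arbitrarily small $K(w)+S(w)$. By (3.3), $A$ is subadditive. Appending a jump shows that $A$ is lower semicontinuous with respect to $\|\cdot\|_*$.

**Lemma 4.1.** *For $R\in C_c^\infty(B;\mathbb S)$ we have $A(-\mathbb P\operatorname{div}R)\lesssim\|R\|_1$.*

*Proof.* Let $0\le\varrho\in C_c^\infty(B)$ be nonzero, and let $D$ be so small that $\operatorname{supp}\varrho+\overline{B_{3D}}\subset B$. For large $n$, take the path $w$ of Proposition 3.4 with $\mu=\|\varrho\|_1/n$. Let $\xi_1,\dots,\xi_n$ be independent random points with density $\bar\varrho=\varrho/\|\varrho\|_1$. We set

$$
w_j=w(\cdot-\xi_j),\qquad W=\sum_{j=1}^nw_j .
$$

The expectation of $W$ is $\overline W=\mu^{-1}\varrho*w$. By (3.13), $S(W)\to0$ as $n\to\infty$. By (2.1),

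$$
K(W)\le nK(w)+\Xi,\qquad\Xi=\sum_{i\ne j}\int_0^\tau\|\operatorname{curl}w_i\times w_j\|_1\,dt .
$$

Independence, Young's inequality and (3.12)–(3.14) give

$$
\begin{aligned}
\mathbb E\,\Xi&\le n^2\|\bar\varrho\|_6\int_0^\tau\|\operatorname{curl}w\|_1\|w\|_{6/5}\,dt=O(\tau^{1/6}),\\
\mathbb E\,E(W)&\le nE(w)+\mu^{-2}\|\varrho\|_{3/2}^2\int_0^\tau\|w\|_{6/5}^2\,dt\lesssim D\|\varrho\|_1+O(\tau^{1/2}),\\
\mathbb E\,\|W(\tau)-\overline W(\tau)\|_2^2&\le n\|w(\tau)\|_2^2=O(\mu^{1/4}).
\end{aligned}
$$

By Markov's inequality, there is a realization for which each of the three random variables is at most four times its expectation.

We append a jump from $W(\tau)$ to $z_\varrho$. By (3.1) and (3.14), the total cost is at most $c_{\varrho,B}\,\varepsilon+o(1)$ as $n\to\infty$. Since $\varepsilon$ can be arbitrarily small, $A(z_\varrho)\lesssim D\|\varrho\|_1$.

Now replace $\varrho$ by $\varrho/(2D)$ and let $D\to0$. Lower semicontinuity yields $A(-\mathbb P\operatorname{div}(\varrho\,e\otimes e))\lesssim\|\varrho\|_1$. After a rotation, this holds for every unit vector $e$. Lemma 3.1(a) completes the proof. $\square$

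Next we distribute such short paths over a time interval.

**Lemma 4.2.** *Let $R\in C_c^\infty([0,\tau]\times B;\mathbb S)$. Let $k\ge0$ be continuous and satisfy $A(-\mathbb P\operatorname{div}\int_s^tR)\le\int_s^tk$ whenever $0\le s\le t\le\tau$. For every $\varepsilon>0$ there is a path $W:[0,\tau]\to X(B)$ with $W(0)=W(\tau)=0$ and*

$$
\int_0^\tau\|N(W)-\operatorname{div}R\|_*+\|\operatorname{curl}W\|_1\,dt\le\varepsilon,\qquad E(W)\le\int_0^\tau k\,dt+\varepsilon .
$$

*Proof.* Take a uniform grid $(t_j)$ of mesh size $h$, and let $0<\delta<h$. On $[t_j,t_{j+1}-\delta]$ set

$$
W(t)=\mathbb P\operatorname{div}\int_{t_j}^tR\,ds .
$$

On these intervals, $\|N(W)-\operatorname{div}R\|_*$, $\|\operatorname{curl}W\|_1$ and $\|W\|_2$ are $O(h)$.

By the hypothesis and (3.3), we can return from $W(t_{j+1}-\delta)$ to $0$ along a path with $K+S\le\delta$ and action at most $\int_{t_j}^{t_{j+1}}k+\delta$. We then stay at $0$ until $t_{j+1}$. During the return and the rest, $\operatorname{div}R$ contributes $O(\delta)$ to the first integral. The total errors are $O(h+\delta/h)$, and we choose $\delta=h^2$ with $h$ small. $\square$

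The constant in Lemma 4.1 is not good enough for (C). We improve it with a slender travelling jet, similar to the building blocks of [4]. Its residual is the divergence of a small stress, which the two preceding lemmas remove.

**Proposition 4.3.** *If $R\in C_c^\infty(B;\mathbb S)$ and $R\succeq0$, then $A(-\mathbb P\operatorname{div}R)\le\int\operatorname{tr}R\,dx$.*

*Proof.* Fix a unit vector $e$ and $\varepsilon>0$. There is an even $m\in C_c^\infty(\mathbb R^3;[0,1])$ with

$$
\int m=1,\qquad\|m-m^2\|_1\le\varepsilon,\qquad\|\mathbb P(me)-me\|_2\le\varepsilon .\tag{4.1}
$$

Indeed, a smoothed indicator function has the first two properties. They are preserved by a volume-preserving stretching in the direction $e$. Under this stretching, $\int|\hat m|^2(\xi\cdot e)^2|\xi|^{-2}d\xi\to0$ by dominated convergence, which gives the third property.

Consider a segment of length $D$ and direction $e$ in $B$. To simplify notation, let it start at the origin. We claim that for small $\delta$ and all $\mu>0$,

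$$
A\Big(\mu\,\mathbb P\big((m_\delta(\cdot-De)-m_\delta)\,e\big)\Big)\le\mu D(1+c\sqrt\varepsilon)^2+c_m\mu\delta .\tag{4.2}
$$

Let $\ell=2^{-j}\delta$ and $U=\mu\ell^{-3}$. For $0\le t\le D/U$, define

$$
g(t)=\mu\,m_\ell(\cdot-Ute),\qquad w(t)=\mathbb P(g(t)e).
$$

Then $E(w)\le\mu D$, and $S(w)\to0$ as $j\to\infty$. Let $\chi\in C_c^\infty(B;[0,1])$ be equal to one near the segment. For large $j$, we have $N(w)=-\operatorname{div}R'+f$ up to a gradient, where

$$
R'=Ug\,e\otimes e-\chi\,w\otimes w+\nu(\nabla g\otimes e+e\otimes\nabla g),\qquad f=-\big(w\otimes w-\tfrac12|w|^2I\big)\nabla\chi .
$$

Here we used that $\operatorname{div}(w\otimes w-\frac12|w|^2I)=\operatorname{curl}w\times w$ is supported where $\chi=1$. The field $f$ is bounded uniformly in $j$, so $\int_0^{D/U}\|f\|_1\,dt\to0$. By (4.1),

$$
\int_0^{D/U}\|R'\|_1\,dt\le3\varepsilon\mu D+c_m\ell^2D .
$$

For large fixed $j$, we apply Lemma 4.2 to $R'$. By Lemma 4.1, we may take $k=c\|R'\|_1$. This yields a path $W$ that vanishes at both ends. By (3.2), we can make $K(w+W)+S(w+W)$ arbitrarily small, while

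$$
E(w+W)\le\mu D(1+c\sqrt\varepsilon)^2 .
$$

We add the background $-\mu\mathbb P(m_\delta e)$, which does not depend on $j$, and use (3.3).

It remains to pass from $m_\delta$ to $m_\ell$ before this flight, and back afterwards. By Lemma 3.1(b), $(m-m_{1/2})e=\operatorname{div}R_1$ for a symmetric test field $R_1$. Scaling and telescoping show that $(m_\delta-m_\ell)e$ is the divergence of a symmetric test field with support in $B_{c_m\delta}$ and $L^1$-norm at most $2\delta\|R_1\|_1$. By Lemma 4.1 and (3.3), both passages can be made with action at most $c_m\mu\delta$ and arbitrarily small cost and size. This proves (4.2).

Now let $0\le\varrho\in C_c^\infty(B)$ and let $D$ be small. Riemann sums, subadditivity and lower semicontinuity turn (4.2) into

$$
A\Big(D^{-1}\varrho*\mathbb P\big((m_\delta(\cdot-De)-m_\delta)\,e\big)\Big)\le\|\varrho\|_1\big((1+c\sqrt\varepsilon)^2+c_m\delta/D\big).
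$$

Letting $\delta\to0$, then $\varepsilon\to0$, and then $D\to0$ proves the assertion for $R=\varrho\,e\otimes e$.

For general $R\succeq0$, take $0\le\psi\in C_c^\infty(B)$ equal to one on $\operatorname{supp}R$. A smooth positive definite matrix field on a compact set is a finite sum $\sum_i\varrho_i\,n_i\otimes n_i$ with smooth $\varrho_i\ge0$ and constant unit vectors $n_i$ [14]. We apply this to $R+\varepsilon I$ and multiply by $\psi$. Subadditivity gives the assertion for $R+\varepsilon\psi I$, and we let $\varepsilon\to0$. $\square$

### 4.2. Bounded domains

**Lemma 4.4.** *Let $\overline B\subset\Omega$, let $R\in C_c^\infty([0,T]\times B;\mathbb S)$ with $R\succeq0$, and let $y\in\mathcal Y$. For every $\varepsilon>0$ there is $v\in\mathcal Y$ with $v(0)=v(T)=0$ and*

$$
\|N(y+v)-N(y)-\operatorname{div}R\|_Q+\|v\|_{L^1(Q)}\le\varepsilon,\qquad\int_Q|v|^2\le\int_Q\operatorname{tr}R+\varepsilon .
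$$

*Proof.* By Proposition 4.3, Lemma 4.2 applies with $k=\int\operatorname{tr}R\,dx$. Let $W_n$ be the resulting path for the tolerance $1/n$. The Biot–Savart law gives $W_n\to0$ in $L^1(Q)$. We have to remove the irrotational tail of $W_n$.

Take $\chi\in C_c^\infty(\Omega)$ equal to one near $\overline B$, and set

$$
\Psi_n=(-\Delta)^{-1}\operatorname{curl}W_n,\qquad Z_n=\operatorname{curl}\big((1-\chi)\Psi_n\big).
$$

Then $W_n-Z_n=\operatorname{curl}(\chi\Psi_n)$ is solenoidal and has compact support in $\Omega$. The Newtonian kernel is smooth between $B$ and $\operatorname{supp}(1-\chi)$. Hence

$$
Z_n\to0\quad\text{in }L^1(0,T;C^2(\overline\Omega)).
$$

Cut the kernel off outside a small neighborhood of $\overline B$ and integrate by parts. Then every derivative of $Z_n(t)$ of order at most two, evaluated at any point of $\overline\Omega$, has the form $\int W_n(t)\cdot\operatorname{curl}\psi$. Here $\psi$ belongs to a fixed bounded set of test fields. Testing $N(W_n)$ with $\operatorname{curl}\psi$ gives

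$$
\|\partial_tZ_n\|_{C^2(\overline\Omega)}\le c\,\big(\|N(W_n)\|_*+\|W_n\|_2^2+\|W_n\|_2\big).
$$

So $\partial_tZ_n$ is bounded in $L^1(0,T;C^2(\overline\Omega))$, and $Z_n$ is bounded in $L^\infty(0,T;C^2(\overline\Omega))$.

Let $\mathbb P_\Omega$ be the Helmholtz projection in $L^2(\Omega)^3$, and let $\delta>0$. Solenoidal test fields are dense in its range, and $C^2(\overline\Omega)$ embeds compactly into $L^2(\Omega)$. Hence there is an orthogonal projection $\Pi$ onto a finite-dimensional space of solenoidal test fields in $\Omega$ such that

$$
\|(\Pi-\mathbb P_\Omega)g\|_{L^2(\Omega)}\le\delta\|g\|_{C^2(\overline\Omega)}\qquad\text{for all }g\in C^2(\overline\Omega)^3 .
$$

We set $Y_n=(\Pi-I)Z_n$ and $v_n=W_n+Y_n$. Then $v_n(t)\in\mathcal V$ and $v_n(0)=v_n(T)=0$. The fields $Y_n$ are bounded in $L^\infty(0,T;C^2)$ and tend to zero in $L^1(0,T;C^2)$, hence also in $L^2(Q)$.

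Since $W_n$ and $\operatorname{curl}W_n$ tend to zero in $L^1(Q)$, (2.1) gives

$$
\|N(y+v_n)-N(y)-N(W_n)-\partial_tY_n\|_Q\to0 .
$$

Up to a gradient, $\partial_tY_n$ equals $(\Pi-\mathbb P_\Omega)\partial_tZ_n$. Thus $\|\partial_tY_n\|_Q\le c\delta$ with $c$ independent of $n$ and $\delta$. We choose $\delta$ small and then $n$ large.

Finally, we extend $v_n$ oddly across $t=0$ and $t=T$ and mollify in time. This keeps the end values and converges in $W^{1,1}(0,T;C^2(\overline\Omega))$, so the estimates persist. $\square$

We can now prove the central result.

**Theorem 4.5.** *Let $(y,M,u)$ be feasible for (C). There are feasible pairs $(y_k,u_k)$ of (P) with $y_k(T)=y(T)$ such that*

$$
u_k\to u\ \text{ in }L^1(Q),\qquad y_k\to y\ \text{ in }L^1(Q),\qquad\limsup_{k\to\infty}\int_Q|y_k-y|^2\le\int_Q\operatorname{tr}(M-y\otimes y).
$$

*In particular, $y_k\rightharpoonup y$ in $L^2(Q)$, and $\limsup_kJ(y_k,u_k)$ is at most the objective of (C) at $(y,M,u)$.*

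*Proof.* The stress $R=M-y\otimes y\succeq0$ satisfies $\|N(y)+\operatorname{div}R-u\|_Q=0$. Let $\varepsilon>0$. Choose a smooth $\vartheta:[0,T]\to[0,1]$ that vanishes near $t=0$ and satisfies $\|(1-\vartheta)\operatorname{div}R\|_{L^1(Q)}\le\varepsilon$.

We first treat the stress near the wall. For $\chi\in C_c^\infty(\Omega;[0,1])$, let $z$ solve the no-slip Stokes problem

$$
\partial_tz-\nu\Delta z+\nabla q=\operatorname{div}\big(\vartheta(1-\chi)R\big),\qquad\operatorname{div}z=0,\qquad z(0)=0 .
$$

The right-hand side is smooth and vanishes near $t=0$, so $z\in\mathcal Y$. The energy estimate reads

$$
\|z\|_{L^\infty(0,T;L^2(\Omega))}+\|\nabla z\|_{L^2(Q)}\lesssim\|(1-\chi)R\|_{L^2(Q)} .
$$

As $\chi\uparrow1$, all convective terms that contain $z$ therefore tend to zero in $L^1(Q)$.

We multiply $z$ by a monotone cutoff in time that vanishes at $T$. As its transition interval shrinks, this changes $N(y+z)$ in $L^1(Q)$ by at most $\|z(T)\|_{L^1(\Omega)}+o(1)$. For a suitable $\chi$, we thus obtain $v_0\in\mathcal Y$ with $v_0(0)=v_0(T)=0$ and

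$$
\|v_0\|_{L^2(Q)}+\big\|N(y+v_0)-N(y)-\operatorname{div}\big(\vartheta(1-\chi)R\big)\big\|_Q\le\varepsilon .
$$

By a partition of unity, $\vartheta\chi R=\sum_{j=1}^nR_j$, where each $R_j\succeq0$ is supported in a ball whose closure lies in $\Omega$. For $j=1,\dots,n$ in turn, we apply Lemma 4.4 to $R_j$ and $y+v_0+\dots+v_{j-1}$, and obtain $v_j$.

The earlier corrections are bounded functions, and $v_j$ can be taken arbitrarily small in $L^1(Q)$. So the products $\int_Qv_i\cdot v_j$, $i<j$, can be made arbitrarily small. Hence we can arrange that $v=\sum_{j=0}^nv_j$ satisfies

$$
\|N(y+v)-u\|_Q\le3\varepsilon,\qquad\|v\|_{L^1(Q)}\le c_Q\,\varepsilon,\qquad\int_Q|v|^2\le\int_Q\operatorname{tr}R+\varepsilon+\varepsilon^2 .
$$

For $\varepsilon=1/k$, set $y_k=y+v$ and $u_k=N(y_k)+\nabla p_k$, with a smooth $p_k$ such that $\|u_k-u\|_{L^1(Q)}\le4/k$. The assertion about $J$ follows by expanding $|y_k-y_d|^2$ around $y$. $\square$

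## 5. Relaxation and optimality conditions

For $\alpha\ge0$ and $u_b>0$, let $V(\alpha,u_b)$ be the infimum of $J(y,u)+\frac\alpha2\int_Q|u|^2$ over the feasible pairs of (P) with $|u|\le u_b$.

**Theorem 5.1.** *We have*

$$
\inf(\mathrm P)=\inf(\mathrm C)=\lim_{\alpha\to0,\ u_b\to\infty}V(\alpha,u_b).
$$

*Every feasible pair of (P) that is a local minimizer with respect to the norm of $L^2(Q)^3\times L^1(Q)^3$ is a global minimizer.*

*Proof.* The first equality follows from Theorem 4.5. The limit equals $\inf(\mathrm P)$ because $V\ge\inf(\mathrm P)$ and every feasible control is bounded.

Let $(y,u)$ and $(y',u')$ be feasible with $J(y',u')<J(y,u)$. For $s\in(0,1)$, the triple

$$
(y^s,M^s,u^s)=(1-s)\,(y,y\otimes y,u)+s\,(y',y'\otimes y',u')
$$

is feasible for (C). By convexity, its objective is smaller than $J(y,u)$. Moreover,

$$
M^s-y^s\otimes y^s=s(1-s)\,(y'-y)\otimes(y'-y).
$$

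Theorem 4.5 yields feasible pairs $(y_k,u_k)$ with $\limsup_kJ(y_k,u_k)<J(y,u)$ and

$$
\limsup_{k}\|y_k-y\|_{L^2(Q)}^2\le s\|y'-y\|_{L^2(Q)}^2,\qquad\lim_k\|u_k-u\|_{L^1(Q)}=s\|u'-u\|_{L^1(Q)} .
$$

Since $s$ can be arbitrarily small, $(y,u)$ is not a local minimizer. $\square$

We write $J(y,u)=F(y)+\beta\int_Q|u|$ and define

$$
\Lambda=\big\{\lambda\in L^\infty(0,T;H_0^1(\Omega)^3):\ \operatorname{div}\lambda=0,\ \ |\lambda|\le\beta,\ \ \gamma I+2\nabla^s\lambda\succeq0\ \text{ a.e. in }Q\big\}.
$$

The Lagrangian is $\mathcal L(y,\lambda)=F(y)-\int_Q\lambda\cdot N(y)$. For $\lambda\in\Lambda$, its quadratic part on $\mathcal Y$ is

$$
\frac12\int_Qy\cdot(\gamma I+2\nabla^s\lambda)\,y+\frac{\gamma_T}2\int_\Omega|y(T)|^2 .
$$

Thus $\mathcal L(\cdot,\lambda)$ is convex.

**Theorem 5.2.** *We have*

$$
\inf(\mathrm P)=\max_{\lambda\in\Lambda}\ \inf_{y\in\mathcal Y_0}\mathcal L(y,\lambda).\tag{5.1}
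$$

*A feasible pair $(y^*,u^*)$ is a global minimizer of (P) if and only if there is $\lambda\in\Lambda$ such that*

$$
\lambda=-\beta\,\frac{u^*}{|u^*|}\quad\text{a.e. on }\{u^*\ne0\}\tag{5.2}
$$

*and the adjoint equation*

$$
\int_Q\lambda\cdot\big(\partial_tz+(y^*\cdot\nabla)z+(z\cdot\nabla)y^*-\nu\Delta z\big)=F'(y^*)z\tag{5.3}
$$

*holds for all $z\in\mathcal Y$ with $z(0)=0$.*

*Proof.* For feasible $(y,u)$ and $\lambda\in\Lambda$,

$$
J(y,u)-\mathcal L(y,\lambda)=\int_Q\big(\beta|u|+\lambda\cdot u\big)\ge0 .\tag{5.4}
$$

This gives "$\ge$" in (5.1).

For the converse, we set

$$
G(y,M,p)=\partial_ty+\operatorname{div}M-\nu\Delta y+\nabla p,\qquad\hat F(y,M)=F(y)+\frac\gamma2\int_Q\operatorname{tr}(M-y\otimes y).
$$

For $g\in L^1(Q)^3$, let $\Phi(g)$ be the infimum of $\hat F(y,M)+\beta\|G(y,M,p)-g\|_{L^1(Q)}$ over all $y\in\mathcal Y_0$, smooth $p$, and smooth $M\succeq y\otimes y$. The function $\Phi$ is finite, convex and $\beta$-Lipschitz. By Theorem 5.1, $\Phi(0)=\inf(\mathrm P)$.

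Let $\lambda\in L^\infty(Q)^3$ be a subgradient of $\Phi$ at $0$, so that $|\lambda|\le\beta$. The choice $g=G(y,M,p)$ gives

$$
\hat F(y,M)-\int_Q\lambda\cdot G(y,M,p)\ge\inf(\mathrm P)\tag{5.5}
$$

for all such $(y,M,p)$.

We extend $\lambda$ by zero to $(0,T)\times\mathbb R^3$. Varying $p$ in (5.5) shows $\operatorname{div}\lambda=0$ there. Taking $M=y\otimes y+sR$ with a test field $R\succeq0$ and letting $s\to\infty$ shows $\gamma I+2\nabla^s\lambda\succeq0$ in the sense of distributions. A positive semidefinite matrix of distributions with constant trace $3\gamma$ is a bounded function. Korn's inequality now gives $\lambda\in L^\infty(0,T;H^1(\mathbb R^3)^3)$. Since $\lambda$ vanishes outside $\Omega$, we have $\lambda\in\Lambda$. The choice $M=y\otimes y$ in (5.5) proves (5.1).

Let $(y^*,u^*)$ be optimal and let $\lambda$ be a maximizer in (5.1). Then

$$
\inf(\mathrm P)=J(y^*,u^*)\ge\mathcal L(y^*,\lambda)\ge\inf(\mathrm P).
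$$

Equality in (5.4) is equivalent to (5.2). Moreover, $y^*$ minimizes $\mathcal L(\cdot,\lambda)$ on $\mathcal Y_0$, which gives (5.3).

Conversely, suppose (5.2) and (5.3) hold for some $\lambda\in\Lambda$. By convexity, $y^*$ minimizes $\mathcal L(\cdot,\lambda)$. Hence $J(y^*,u^*)=\mathcal L(y^*,\lambda)\le\mathcal L(y,\lambda)\le J(y,u)$ for all feasible $(y,u)$. $\square$

Theorem 4.5 also shows that the fuel term alone does not restrict the motion.

**Corollary 5.3.** *For every $y\in\mathcal Y_0$ there are feasible pairs $(y_k,u_k)$ of (P) with $y_k(T)=y(T)$, $u_k\to0$ in $L^1(Q)$, and $y_k\to y$ in $L^q(Q)$ for all $1\le q<2$. In particular, every $y_1\in\mathcal V$ is reached exactly at time $T$ by smooth forces of arbitrarily small $L^1(Q)$-norm.*

*Proof.* Extend $N(y)$ to a smooth field $f$ with compact support in space. Let $R$ be the diagonal matrix field with entries $c-\int_{-\infty}^{x_i}f_i\,dx_i$. Then $\operatorname{div}R=-N(y)$ in $Q$, and $R\succeq0$ for a large constant $c$. Apply Theorem 4.5 to $(y,y\otimes y+R,0)$ and interpolate between $L^1$ and $L^2$. For the last assertion, take $y$ affine in time. $\square$

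**Example 5.4.** The matrix inequality in $\Lambda$ cannot be dropped, even for large $\beta$. Let $y_0=0$, $\gamma=1$ and $\gamma_T=0$. Take a solenoidal $\lambda\in C_c^\infty(Q)^3$, and let $y_d=\partial_t\lambda+\nu\Delta\lambda$ and $\beta\ge\|\lambda\|_{L^\infty(Q)}$.

Then $\lambda$ solves (5.3) for $(y^*,u^*)=(0,0)$. No other element of $\Lambda$ does, as one sees by testing with Stokes solutions for forces in $C_c^\infty(Q)^3$. If the state equation were the Stokes system, the zero control would be optimal. For (P), it is optimal if and only if $I+2\nabla^s\lambda\succeq0$. Since $\nabla^s\lambda$ is trace-free, this fails for all large multiples of a nonzero $\lambda$. In that case no sparsity weight makes the zero control optimal.

## 6. Conclusions and outlook

Three-dimensional velocity tracking with a pure group sparsity cost has an exact convex relaxation. The only addition to the usual optimality system is a pointwise matrix inequality for the adjoint state, and the resulting system characterizes global optimality of smooth solutions.

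The construction uses forces that are large in $L^\infty$ and act throughout the domain. For fixed $\alpha>0$ or finite $u_b$, it therefore does not apply. In that case (C) provides a lower bound, which becomes exact in the limit. We have not determined the rate of this convergence. Controls confined to a subdomain and the two-dimensional version of Theorem 4.5 are also not covered.
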